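# Quantum Advantage in Locally Differentially Private Hypothesis Testing Survives Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known quantum advantages in locally private hypothesis testing are measured against classical protocols in which all data providers use the same mechanism. We ask what remains when the data collector may adapt the mechanisms to earlier reports. For symmetric testing among $v\ge3$ point masses, we determine the optimal quantum and classical error exponents of sequentially interactive protocols at every privacy level $\epsilon$. The quantum exponent is $\log\cosh(\epsilon/2)$, the same as for two hypotheses, and two qubits per provider suffice. The classical exponent is $\log\frac{\omega^2}{2\omega-1}$, where $\omega>0$ solves $\omega^2+\omega=e^\epsilon+1$. Thus a strict advantage holds for all $\epsilon>0$ and all $v\ge3$. As $\epsilon\to0$, the ratio tends to $9/8$, also for smoothed point masses, and a gap remains against fully interactive classical protocols. In asymmetric testing of smoothed point masses against the uniform distribution, interaction removes the known advantage. However, for every $\epsilon$ we find two simple hypotheses on three symbols for which a fixed quantum mechanism beats every fully interactive classical protocol.

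## I. Introduction

Local differential privacy (LDP) [1], [2] allows a data collector to study a population while each data provider randomizes its own record. Randomization costs accuracy, and the best accuracy available at a privacy level $\epsilon$ is called the optimal *privacy-utility trade-off* (PUT). For hypothesis testing with a single classical mechanism, much is known about the optimizers [3]–[5].

A provider may instead encode its record in a quantum state, subject to quantum LDP (QLDP). This gives nothing for binary data [6], but larger alphabets admit mechanisms with no classical simulation [7]. Nam, Park, Lee and Bae [8] found an operational advantage. They tested smoothed point masses on $v$ symbols and showed that depolarized symmetric informationally complete (SIC) states beat every classical mechanism for $3\le v\le9$ and small $\epsilon$. Yoshida [9] then determined the optimal exponents to leading order as $\epsilon\to0$, obtaining a ratio of at least $3/2$ for all $v\ge3$. He also obtained an advantage at moderate $\epsilon$, conditional on a conjecture about fusion frames. Jung, Nam and Lee [10] showed that one shared qubit pair and one classical bit per provider suffice for an advantage at high privacy.

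In these comparisons the classical collector fixes one mechanism in advance. Yet LDP also permits *interaction*: the question put to a provider may depend on earlier answers [2], [11]. Interaction needs no quantum hardware, and with three or more hypotheses it can improve error exponents [12]. We therefore ask: **does the quantum advantage survive when the collector may interact?**

For symmetric testing it does. For point masses we obtain both sequentially interactive PUTs in closed form, and they differ at every privacy level and for every $v\ge3$. The quantum optima in [9] are asymptotic in $\epsilon$, whereas these formulas are exact. For the asymmetric problem of [8] the advantage does not survive, since two classical rounds are already optimal. We recover an asymmetric advantage, at every $\epsilon$, with a different pair of hypotheses.

The closest classical result is Berlekamp's zero-rate exponent for the binary symmetric channel with feedback [13]. It corresponds to protocols restricted to binary randomized response, and it already contains the high-privacy constant $1/9$ that appears below. Our sequential converse borrows his idea of following three hypotheses and then switching to two. It covers all LDP mechanisms, and the resulting exponent is strictly larger than his. General adaptive testing exponents have been described by a Hamilton–Jacobi equation whose Hamiltonian involves the Hellinger transform [14]. We use the same transform, together with an exponential-weights potential as in [15] and the pinching technique [16], [17]. The main new ingredient is a two-qubit mechanism that separates two inputs as well as privacy permits while also distinguishing a third input from both.

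Section II collects preliminaries, Section III defines the protocols, and Section IV states the results. Sections V and VI treat the quantum and classical sides. Section VII deduces the theorems, Section VIII contains the deferred proofs, and Section IX discusses what remains open.

## II. Preliminaries

### A. Notations

Logarithms are natural, $[v]=\{1,\dots,v\}$, $\mathbf 1$ is the all-ones vector, and $e_h$ is the $h$-th standard basis vector. The Pauli matrices are $\sigma_x$ and $\sigma_z$, and $D(\cdot\|\cdot)$ is the relative entropy. Throughout,
$$E=e^\epsilon,\qquad a=\epsilon/2,\qquad t=\tanh a=\frac{E-1}{E+1}.$$
We write $W_v$ for the set of probability vectors on $[v]$ whose entries are all at most $1/2$.

### B. Quantum local differential privacy

**Definition 1.** An *$\epsilon$-QLDP mechanism* is a family $(T_x)_{x\in[v]}$ of finite-dimensional states with $T_x\le ET_{x'}$ for all $x,x'$. An *$\epsilon$-LDP mechanism* is the diagonal case, that is, a row stochastic matrix $q$ with $q_{xy}\le Eq_{x'y}$ for all $x,x',y$.

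We discard zero columns, so every column of an $\epsilon$-LDP mechanism lies in the cone $\mathcal K$ of positive multiples of vectors in $[1,E]^v$. *Randomized response* on $m$ labels reports the true label with probability $E/(E+m-1)$ and each other label with probability $1/(E+m-1)$. For $m=2$ its rows are
$$q_+=\frac{(E,1)}{E+1},\qquad q_-=\frac{(1,E)}{E+1}.$$

**Lemma 1** ([6])**.** If two states satisfy $\rho\le E\rho'$ and $\rho'\le E\rho$, then some channel maps $q_+$ to $\rho$ and $q_-$ to $\rho'$. The channel is classical if the states are diagonal.

*Proof.* Send the two labels to the states $(E\rho-\rho')/(E-1)$ and $(E\rho'-\rho)/(E-1)$. ∎

### C. Hypothesis testing

We use two standard facts about i.i.d. samples.

- The least average error probability in testing $p$ against $p'$ has exponent $-\log\min_{0\le r\le1}\sum_y p_y^r(p'_y)^{1-r}$ [18].
- In testing a state $\rho$ against $\rho'$ with type I error at most $\delta\in(0,1)$, the least type II error has exponent $D(\rho\|\rho')$. This is Stein's lemma [16], [19].

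The *Hellinger transform* of a positive row stochastic matrix $q$ at a probability vector $w$ is
$$H(q,w)=\sum_y\prod_h q_{hy}^{w_h}.$$
It is convex in $w$ and multiplicative under independent uses. For binary randomized response applied to the indicator of a set of $w$-weight $r$, and for ternary randomized response, it equals respectively
$$B(r)=\frac{E^r+E^{1-r}}{E+1},\qquad R(w)=\frac{E^{w_1}+E^{w_2}+E^{w_3}}{E+2}.$$
The function $B$ is strictly decreasing on $[0,1/2]$. By majorization, probability vectors of length three satisfy
$$R(w)\le R(w')\quad\text{if }\max w\le\max w'\text{ and }\min w\ge\min w'.\tag{1}$$

Our classical converses for symmetric testing use the following change of measure.

**Lemma 2.** Let $p_1,p_2,p_3,\mu$ be positive distributions on a finite set, and put $L_h=\log(\mu/p_h)$. Suppose that, with $\mu$-probability at least $1/2$, at least two of the $L_h$ are at most $\ell$. Then the three error probabilities of any test among $p_1,p_2,p_3$ sum to at least $e^{-\ell}/2$.

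*Proof.* At each outcome $\tau$ in this event, the test rejects some $h$ with $p_h(\tau)\ge e^{-\ell}\mu(\tau)$. Sum over these outcomes. ∎

## III. Problem formulation

There are $n$ providers holding i.i.d. data $X_1,\dots,X_n\in[v]$. As in [8], the hypotheses are the uniform distribution $P^0$ and the *smoothed point masses*
$$P^{h,\eta}=\eta e_h+(1-\eta)P^0,\qquad h\in[v],\quad\eta\in(0,1].$$
Symmetric testing asks for $h$. The loss is the average error probability under the uniform prior; any fixed positive prior gives the same exponent. Asymmetric testing has null hypothesis $\{P^{h,\eta}\}_{h\in[v]}$ and alternative $P^0$. The loss is the type II error, subject to a type I error of at most $\delta\in(0,1)$ for every $h$.

**Definition 2.** In a *sequential quantum* (SQ) protocol, the collector keeps a classical record and a quantum memory. At step $i$ it chooses an $\epsilon$-QLDP mechanism $T$ as a function of the record and receives $T_{X_i}$. It may then apply any instrument with finitely many outcomes to the systems it holds, and add the outcome to the record. The protocol is *sequential classical* (SC) if all the mechanisms are $\epsilon$-LDP.

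**Definition 3** (cf. [11])**.** A *fully interactive classical* (FC) protocol has finitely many possible transcripts. Each step appends either a coin toss of the collector or a message from one provider, selected according to the transcript so far. A message may depend on the transcript, the provider's datum and its private randomness. Providers may speak many times. Changing one datum must change the probability of each transcript by a factor of at most $E$.

For $\mathrm M\in\{\mathrm{SQ},\mathrm{SC},\mathrm{FC}\}$, the symmetric PUT $S^\eta_{\mathrm M}(v,\epsilon)$ and the asymmetric PUT $A^\eta_{\mathrm M}(v,\epsilon)$ are defined as
$$\liminf_{n\to\infty}-\frac1n\log\big(\text{infimum of the loss over protocols in M}\big).$$
All our upper bounds also hold for the limit superior.

**Remark 1.** An SQ protocol has the privacy guarantee of Definition 3. Indeed, the collector's final state is a positive linear function of the state released by provider $i$, conditionally on the earlier record. If the collector treats the reports only by finitely many rounds of local operations and classical communication, its record is an FC transcript. Beating FC protocols therefore requires joint quantum operations on several reports.

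## IV. Summary of main results

Let $\omega=(\sqrt{4E+5}-1)/2$, so that $\omega>1$ and $\omega^2+\omega=E+1$.

**Theorem 1.** For all $v\ge3$ and $\epsilon>0$,
$$S^1_{\mathrm{SQ}}(v,\epsilon)=\log\cosh\frac\epsilon2\;>\;\log\frac{\omega^2}{2\omega-1}=S^1_{\mathrm{SC}}(v,\epsilon).$$
Moreover, for each $\epsilon$ there is an $\eta_0<1$ such that $S^\eta_{\mathrm{SQ}}>S^\eta_{\mathrm{SC}}$ for all $\eta\in[\eta_0,1]$ and all $v\ge3$.

The ratio of the two exponents is about $1.113$, $1.043$ and $1.014$ at $\epsilon=0.1$, $1$ and $2$. At high privacy we can treat every $\eta$, and full interaction as well.

**Theorem 2.** Fix $v\ge3$ and $\eta\in(0,1]$. As $\epsilon\to0$,
$$S^\eta_{\mathrm{SQ}}=\frac{\eta^2\epsilon^2}{8}+O(\epsilon^3),\qquad S^\eta_{\mathrm{SC}}=\frac{\eta^2\epsilon^2}{9}+O(\epsilon^3),\qquad S^\eta_{\mathrm{FC}}\le\frac{71}{72}\cdot\frac{\eta^2\epsilon^2}{8}+O(\epsilon^3).$$

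Yoshida's non-interactive mechanisms attain $\eta^2\epsilon^2/8+o(\epsilon^2)$ [9, Thm. 3.3]. For small $\epsilon$ they therefore beat every FC protocol. At $\eta=1$, the SIC mechanism of [8] has leading coefficient $1/(4\lceil\sqrt v\rceil)$. Its advantage survives classical interaction for $v=3,4$ and is lost for $5\le v\le9$.

**Theorem 3.** Let $\epsilon>0$.

(a) Let $v\ge2$ and $\eta\in(0,1]$, and define $\alpha_r=\big(1+(E-1)(r+\frac{1-r}{v})\big)/(E+1)$. Then
$$A^\eta_{\mathrm{SQ}}(v,\epsilon)=A^\eta_{\mathrm{SC}}(v,\epsilon)=D\big(\mathrm{Ber}(\alpha_\eta)\,\|\,\mathrm{Ber}(\alpha_0)\big),$$
and two classical rounds attain this value.

(b) There are distributions $P,P'$ on $[3]$ such that, in asymmetric testing of $P$ against $P'$, one fixed $\epsilon$-QLDP mechanism has an exponent strictly larger than the optimal exponent of FC protocols.

The proofs use the constants
$$\lambda_{\mathrm Q}=B(1/2)=\frac1{\cosh a},\qquad\lambda_{\mathrm C}=\frac{2\omega-1}{\omega^2},\qquad s=\frac{\log\omega}{\epsilon}.$$
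Since $E-\omega^2=\omega-1>0$ and $\omega^3-E=(\omega-1)^2(\omega+1)>0$, we have $1/3<s<1/2$. Substituting $E^s=\omega$ and $E=\omega^2+\omega-1$ gives
$$B(s)=\frac{2\omega^2+\omega-1}{\omega^2(\omega+1)}=\lambda_{\mathrm C},\qquad R(s,s,1-2s)=\frac{2\omega^3+\omega^2+\omega-1}{\omega^2(\omega^2+\omega+1)}=\lambda_{\mathrm C}.\tag{2}$$
In particular, $\lambda_{\mathrm Q}<\lambda_{\mathrm C}<B(1/3)$. Berlekamp's exponent is $-\log B(1/3)$.

## V. Proposed QLDP protocol

In this section $\eta=1$, so every provider holds the unknown symbol $h$.

### A. From Hellinger transforms to a protocol

The collector weights each pair of hypotheses according to the two current likelihoods. The marginal of these weights lies in $W_v$, and the next experiment only needs a small Hellinger transform at that point.

**Proposition 1.** Let $b,\Lambda>0$. Suppose that for every $w\in W_v$ the collector can perform an experiment whose law, given $h$, is row $h$ of a $b$-LDP matrix $Q$ with $H(Q,w)\le\Lambda$. Then $m$ adaptively chosen experiments identify $h$ with average error probability at most $\Lambda^m e^{b\sqrt{m\log v}}$.

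Every $w\in W_v$ can be merged into three groups of weight at most $1/2$: while there are at least four groups, merge the two lightest. Providers can apply a ternary mechanism to the label of their group. It thus suffices to find experiments for $w\in W_3$ with $w_1\ge w_2\ge w_3$.

### B. The mechanism and its measurement

Let
$$A_1=I+t\sigma_z,\qquad A_2=I-t\sigma_z,\qquad A_3=(1+t^2)I+t\sqrt{3+t^2}\,\sigma_x.$$
On $\mathbb C^2\oplus\mathbb C^2$, define
$$T^*_1=\frac{A_1\oplus tA_1}{2(1+t)},\qquad T^*_2=\frac{A_2\oplus tA_2}{2(1+t)},\qquad T^*_3=\frac{A_3\oplus t(1-t)I}{2(1+t)}.\tag{3}$$
The pair $T_1^*,T_2^*$ is equivalent to binary randomized response. In the first block, $A_x^{-1}A_{x'}$ has eigenvalues $E$ and $E^{-1}$ for *every* pair $x\ne x'$. Commuting matrices cannot do this, because three positive numbers cannot have all their ratios in $\{E,E^{-1}\}$. The second block equalizes the traces.

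The collector measures $k$ reports together. Group the standard product basis of $(\mathbb C^4)^{\otimes k}$ by type. This gives at most $(k+1)^3$ projections $\Pi_j$, on whose ranges $(T_1^*)^{\otimes k}$ and $(T_2^*)^{\otimes k}$ are scalar. In each range choose an orthonormal eigenbasis of $\Pi_j(T_3^*)^{\otimes k}\Pi_j$. Let $Q^{(k)}$ be the matrix of outcome probabilities for a measurement in the resulting basis.

**Proposition 2.** The mechanism $T^*$ is $\epsilon$-QLDP, and $Q^{(k)}$ is $k\epsilon$-LDP. The bound
$$H(Q^{(k)},w)\le(k+1)^3\lambda_{\mathrm Q}^k\tag{4}$$
holds at the following points:

1. $(\frac12,\frac12-u,u)$ and $(\frac12-u,\frac12,u)$, whenever $0\le u\le\frac12$ and $E^u\le1+t$;
2. $(\frac13,\frac13,\frac13)$, whenever $E\le6$.

### C. The protocol

Convexity extends (4) to a region of weights. Ternary randomized response handles all the remaining ones.

**Proposition 3.** For every $\epsilon>0$ and every $w\in W_3$ with $w_1\ge w_2\ge w_3$, either (4) holds for all $k$, or $R(w)\le\lambda_{\mathrm Q}$.

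Divide the providers into $m$ rounds of $k$. In each round use $T^*$ or ternary randomized response, as Proposition 3 dictates. Proposition 1 then bounds the error probability by
$$(k+1)^{3m}\,\lambda_{\mathrm Q}^{km}\,e^{k\epsilon\sqrt{m\log v}}.\tag{5}$$
For fixed $m$ and $k\to\infty$, the exponent is at least $\log\cosh a-\epsilon\sqrt{(\log v)/m}$. The advantage in Theorem 1 therefore needs only a number of rounds that is independent of $n$.

## VI. Classical PUT

We prove three statements about classical protocols.

**Proposition 4.** For all $v\ge3$ and $\epsilon>0$, $S^1_{\mathrm{SC}}(v,\epsilon)=-\log\lambda_{\mathrm C}$.

**Proposition 5.** For all $v\ge3$, $S^1_{\mathrm{FC}}(v,\epsilon)\le\frac{71}{576}\epsilon^2+O(\epsilon^3)$ as $\epsilon\to0$.

**Proposition 6.** In asymmetric testing of $P$ against $P'$ on $[3]$, the optimal exponent of FC protocols is the largest value of $D(q^\top P\|q^\top P')$ over five mechanisms $q$:

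- binary randomized response on the indicator of one of the three symbols;
- ternary randomized response;
- the mechanism with $q_{xx}=1/(2E+1)$ and $q_{xy}=E/(2E+1)$ for $y\ne x$.

### A. Converse: Classical PUT

The obstruction for sequential protocols is a single weight vector, $w^*=(s,s,1-2s)$. Its entries lie in $(0,s]$.

**Lemma 3.** Every $\epsilon$-LDP mechanism $q$ on $[3]$ satisfies $H(q,w^*)\ge\lambda_{\mathrm C}$.

*Proof.* Put $\nu_h=(E^{w_h^*}-\lambda_{\mathrm C})/(E-1)$. By (2), $\sum_h\nu_h=\lambda_{\mathrm C}$. We claim that
$$\prod_h z_h^{w_h^*}\ge\langle\nu,z\rangle\qquad(z\in\mathcal K).$$
By homogeneity and concavity, it suffices to check $z\in\{1,E\}^3$. For constant $z$ the claim reads $1\ge\lambda_{\mathrm C}$. For $z=\mathbf1+(E-1)e_h$ it is an equality. For $z=E\mathbf1-(E-1)e_h$ it reads $B(w_h^*)\ge\lambda_{\mathrm C}$, which follows from (2) and $w_h^*\le s$. Summing the claim over the columns of $q$ proves the lemma. ∎

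For FC protocols we use the standard product form of transcripts. The providers' private random variables are independent, so each possible prefix $\tau$ satisfies
$$\Pr(\tau\mid x_1,\dots,x_n)=\kappa(\tau)\prod_{i=1}^n z^i_{x_i}(\tau).\tag{6}$$
Here $z^i=\mathbf1$ at the start, and each step changes at most one $z^i$. Summing the privacy constraint over the continuations of $\tau$ shows that $z^i(\tau)\in\mathcal K$.

Fix a prefix $\tau_0$, a distribution $\pi$ on $[v]$, and a stopping rule for continuing from $\tau_0$. For a stopped continuation $\tau$, let $\zeta^i=z^i(\tau)/z^i(\tau_0)$ coordinatewise, and define
$$\mu_\pi(\tau)=\sum_{x^n}\pi^{\otimes n}(x^n)\Pr(\tau\mid\tau_0,x^n),\qquad r^i=\frac{\zeta^i}{\langle\pi,\zeta^i\rangle}.$$

**Lemma 4.** We have $\Pr(\tau\mid\tau_0,x^n)=\mu_\pi(\tau)\prod_i r^i_{x_i}$. If $g^1,\dots,g^n$ are fixed vectors with $\|g^i\|_1\le G$, then under $\mu_\pi$ the sum $\sum_i\langle g^i,r^i-\mathbf1\rangle$ has mean zero and variance at most $nG^2E^4$.

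*Proof.* The identity follows from (6). Averaging it over all but one or two inputs shows that $\mu_\pi r^i_x$ and $\mu_\pi r^i_xr^j_{x'}$, for $i\ne j$, are probability distributions. Hence the vectors $r^i$ have mean $\mathbf1$ and are pairwise uncorrelated. Their entries lie in $[E^{-2},E^2]$. ∎

The converses are completed in Sections VIII-D to VIII-F.

### B. Achievability: Classical PUT

Let $w\in W_3$ with $w_1\ge w_2\ge w_3$. If $w_1\ge s$, binary randomized response on the indicator of label 1 has Hellinger transform $B(w_1)\le B(s)=\lambda_{\mathrm C}$. If $w_1<s$, then $w_3>1-2s$, so (1) and (2) give $R(w)\le\lambda_{\mathrm C}$. Proposition 1 with $m=n$ and $b=\epsilon$ yields $S^1_{\mathrm{SC}}\ge-\log\lambda_{\mathrm C}$.

## VII. Analytic proof of quantum advantage

We first show that smoothing acts approximately as a change of privacy level.

**Lemma 5.** Let $\epsilon_+=\log(1-\eta+\eta E)$ and $\epsilon_-=-\log(1-\eta+\eta/E)$. For $\mathrm M\in\{\mathrm{SQ},\mathrm{SC}\}$,
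$$S^1_{\mathrm M}(v,\epsilon_-)\le S^\eta_{\mathrm M}(v,\epsilon)\le S^1_{\mathrm M}(v,\epsilon_+).$$
The upper bound also holds for $\mathrm M=\mathrm{FC}$.

*Proof.* Given an $\epsilon$-QLDP mechanism $T$, let $\rho_h=\sum_xP^{h,\eta}_xT_x$. Since $T_h\le E\rho_{h'}$,
$$\rho_h-\rho_{h'}=\eta(T_h-T_{h'})\le\eta(1-E^{-1})T_h\le\eta(E-1)\rho_{h'}.$$
Thus a provider who holds $h$, privately draws $X\sim P^{h,\eta}$ and follows the protocol is $\epsilon_+$-private. This proves the upper bound. For FC protocols, use the same calculation with the scalars $z^i_x$ in place of $T_x$.

Conversely, let $(\rho_h)$ be $\epsilon_-$-QLDP with average $\bar\rho$, and set $T_x=(\rho_x-(1-\eta)\bar\rho)/\eta$. Then $\operatorname{Tr}T_x=1$ and $\sum_xP_x^{h,\eta}T_x=\rho_h$. Also,
$$\eta(ET_{x'}-T_x)=E\rho_{x'}-\rho_x-(E-1)(1-\eta)\bar\rho\ \ge\ \big[E-e^{\epsilon_-}\big(1+(E-1)(1-\eta)\big)\big]\rho_{x'}=0.$$
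Taking $x=x'$ shows that $T_x\ge0$. So $T$ is $\epsilon$-QLDP, and it is diagonal if the $\rho_h$ are. Making this replacement at every step proves the lower bound. ∎

*Proof of Theorem 1.* Taking $k=m=\lfloor\sqrt n\rfloor$ in (5) gives $S^1_{\mathrm{SQ}}\ge-\log\lambda_{\mathrm Q}$.

For the converse, keep only hypotheses 1 and 2. By Lemma 1, whichever mechanism the collector selects, its output can be prepared from one sample of $q_+$ or $q_-$, respectively. The whole protocol, including its quantum memory, can therefore be simulated from $n$ such samples. Its exponent is at most the Chernoff exponent of $q_+$ against $q_-$, which is $-\log B(1/2)$.

Proposition 4 gives the classical value, and $\lambda_{\mathrm Q}<\lambda_{\mathrm C}$ gives the strict inequality. The last assertion follows from Lemma 5, since $\epsilon_\pm\to\epsilon$ as $\eta\to1$. ∎

*Proof of Theorem 2.* We have $\log\cosh(\epsilon/2)=\epsilon^2/8+O(\epsilon^4)$. Since $\omega=1+\epsilon/3+O(\epsilon^2)$ and $\lambda_{\mathrm C}=1-(1-1/\omega)^2$, we also have $-\log\lambda_{\mathrm C}=\epsilon^2/9+O(\epsilon^3)$. Now combine Theorem 1, Proposition 5 and Lemma 5, using $\epsilon_\pm=\eta\epsilon+O(\epsilon^2)$. ∎

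*Proof of Theorem 3.* (a) For the converse, keep only the null hypothesis $P^{1,\eta}$. Under both $P=P^{1,\eta}$ and $P=P^0$, a mechanism $T$ outputs $P_1T_1+(1-P_1)T'$, where $T'$ is the average of $T_2,\dots,T_v$. Lemma 1 applies to $T_1$ and $T'$. Hence every SQ protocol can be simulated from $n$ samples of $\mathrm{Ber}(\alpha_\eta)$ or $\mathrm{Ber}(\alpha_0)$, respectively. Stein's lemma gives the upper bound.

For achievability, let $\lceil\sqrt n\rceil$ providers use $v$-ary randomized response, and let $\hat h$ be the most frequent report. Under $P^{h,\eta}$ we have $\hat h=h$ with probability tending to one. The other providers apply binary randomized response to the indicator of $\hat h$. The collector tests $\mathrm{Ber}(\alpha_\eta)$ against $\mathrm{Ber}(\alpha_0)$ on these bits at level $\delta/2$. Under $P^0$ the bits have law $\mathrm{Ber}(\alpha_0)$ whatever $\hat h$ is, so the claimed exponent is attained.

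(b) For small $u,\chi>0$, take
$$P'=\Big(\frac{1-u}2,\frac{1-u}2,u\Big),\qquad P=P'+\frac\chi2(1,-1,0).$$
For a fixed mechanism, write the relative entropy between the two outputs as $\frac12\chi^2t^2J(u)+o(\chi^2)$.

Consider the five mechanisms of Proposition 6. The indicators of symbols 1 and 2 give $J(u)=1/(1-u^2t^2)$, and the indicator of symbol 3 gives $0$. For the last two mechanisms, $J$ is continuous, with $J(0)=\frac{E+1}{E+2}<1$ and $J(0)=\frac{E+1}{2E+1}<1$. For small $u$ the classical maximum is therefore
$$J_{\mathrm C}(u)=1+u^2t^2+O(u^4).$$

Now use $T^*$, and put $c=t\sqrt{3+t^2}$. Its outputs under $P'$ and $P$ are $\rho$ and $\rho+\Delta$, where
$$\rho=\frac{\big((1+ut^2)I+uc\,\sigma_x\big)\oplus t(1-ut)I}{2(1+t)},\qquad\Delta=\frac{\chi t\,(\sigma_z\oplus t\sigma_z)}{2(1+t)}.$$
In an eigenbasis of $\rho$, with eigenvalues $\rho_j$, the standard second-order expansion (see [9, Sec. 3.1]) is
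$$D(\rho+\Delta\|\rho)=\frac12\sum_{j,l}|\Delta_{jl}|^2\,\frac{\log\rho_j-\log\rho_l}{\rho_j-\rho_l}+o(\|\Delta\|^2),$$
where the quotient means $1/\rho_j$ for equal eigenvalues. Since $\sigma_z$ exchanges the eigenvectors of $\sigma_x$, we obtain
$$J_{\mathrm Q}(u)=\frac1{1+t}\left[\frac1{uc}\operatorname{artanh}\frac{uc}{1+ut^2}+\frac t{1-ut}\right]=1+u^2t^2+\frac{4t^4}{3(1+t)}u^2+O(u^3).$$
Choose $u$ small enough that $J_{\mathrm Q}(u)>J_{\mathrm C}(u)$, and then choose $\chi$ small enough. The quantum relative entropy then exceeds all five classical ones. Stein's lemma and Proposition 6 complete the proof. ∎

## VIII. Proofs of Propositions

### A. Proof of Proposition 1

Let $p_h$ be the probability of the observations so far under hypothesis $h$. For $\beta>0$, define
$$\Phi(p)=\Big(\sum_{h<h'}(p_hp_{h'})^{\beta/2}\Big)^{1/\beta}.$$
Give the pair $\{h,h'\}$ probability $\pi_{hh'}=(p_hp_{h'})^{\beta/2}/\Phi(p)^\beta$. Let $w_h$ be half the probability that the pair contains $h$. Then $w\in W_v$, and the collector performs an experiment $Q$ with $H(Q,w)\le\Lambda$.

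After an outcome $y$, the new likelihoods are $p^y_h=p_hQ_{hy}$. The numbers $\frac12\log(Q_{hy}Q_{h'y})$ lie in an interval of length $b$, and their $\pi$-mean is $\sum_hw_h\log Q_{hy}$. Hoeffding's lemma gives
$$\frac{\Phi(p^y)}{\Phi(p)}=\Big(\sum_{h<h'}\pi_{hh'}(Q_{hy}Q_{h'y})^{\beta/2}\Big)^{1/\beta}\le e^{\beta b^2/8}\prod_hQ_{hy}^{w_h}.$$
Sum over $y$ and iterate, starting from $\Phi(\mathbf1)\le v^{2/\beta}$. The sum of $\Phi$ over all records of length $m$ is at most $v^{2/\beta}e^{m\beta b^2/8}\Lambda^m$.

The second largest entry of $p$ is at most $\Phi(p)$. Hence this sum bounds the average error probability of the maximum likelihood decision. Taking $\beta=(4/b)\sqrt{(\log v)/m}$ gives the result. ∎

### B. Proof of Proposition 2

Each $A_x$ has positive trace and determinant $1-t^2$, so it is positive definite. The operators in (3) have trace one. For $x\ne x'$, the matrix $A_x^{-1}A_{x'}$ has determinant one and trace $2(1+t^2)/(1-t^2)=E+E^{-1}$. Its eigenvalues are thus $E^{\pm1}$, which gives $A_{x'}\le EA_x$. Before normalization, the second blocks are diagonal with entries $t(1\pm t)$, and $(1+t)/(1-t)=E$. So $T^*$ is $\epsilon$-QLDP. Taking tensor powers and measuring shows that $Q^{(k)}$ is $k\epsilon$-LDP.

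At $w=(\frac12,\frac12,0)$ we have $H(Q^{(k)},w)=\lambda_{\mathrm Q}^k$, because the measurement basis diagonalizes the first two states. For $w_3>0$, put
$$N=\big((T_1^*)^{w_1}(T_2^*)^{w_2}\big)^{1/(2w_3)},\qquad Y=NT_3^*N.$$
The operator $N^{\otimes k}$ is scalar on the range of each $\Pi_j$. Therefore
$$H(Q^{(k)},w)=\sum_j\operatorname{Tr}\big[(\Pi_jY^{\otimes k}\Pi_j)^{w_3}\big]\le(k+1)^3\big(\operatorname{Tr}Y^{w_3}\big)^k,$$
where each term is bounded by Cauchy's interlacing theorem.

To compute the trace, note that $A_1=\lambda_{\mathrm Q}e^{a\sigma_z}$, $A_2=\lambda_{\mathrm Q}e^{-a\sigma_z}$ and $1-t=\lambda_{\mathrm Q}e^{-a}$. The matrix $A_3/\lambda_{\mathrm Q}$ has determinant one, and both its diagonal entries equal $\cosh(2a)/\cosh a$. Let $\theta=(w_1-w_2)/w_3$. Then $e^{\theta a\sigma_z/2}(A_3/\lambda_{\mathrm Q})e^{\theta a\sigma_z/2}$ has eigenvalues $e^{\pm d}$, where $d\ge0$ and
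$$\cosh d=\frac{\cosh(\theta a)\cosh(2a)}{\cosh a}.$$
Adding the contributions of the two blocks gives
$$\operatorname{Tr}Y^{w_3}=\frac{\lambda_{\mathrm Q}}{1+t}\Big[\cosh(w_3d)+te^{-aw_3}\cosh\big(a(w_1-w_2)\big)\Big].\tag{7}$$
It remains to show that the bracket is at most $1+t$.

At the points in item 1 we have $\theta=\pm1$, so $d=\epsilon$. The bracket minus $1+t$ equals
$$\frac{(E^u-1)(E^u-1-t)}{2E^u}\le0.$$

At the point in item 2 we have $\theta=0$, and we need $\cosh(d/3)-1\le t(1-e^{-a/3})$. The power series gives $\cosh(d/3)-1\le(\cosh d-1)/9$, and concavity gives $1-e^{-a/3}\ge(1-e^{-a})/3$. So it suffices that
$$\cosh(2a)-\cosh a\le3(1-e^{-a})\sinh a.$$
After division by $(\sqrt E-1)^2/(2E)$, this becomes $E+\sqrt E+1\le3(\sqrt E+1)$. That is, $E-2\sqrt E\le2$, which holds for $1<E\le6$. ∎

### C. Proof of Proposition 3

Suppose first that $E\le6$. The function $E^{1/4}+E^{-3/4}$ is convex in $\epsilon$, equals $2$ at $E=1$, and is less than $2$ at $E=9$. It is therefore at most $2$ here, which means that $E^{1/4}\le2E/(E+1)=1+t$. By Proposition 2, (4) holds at
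$$(\tfrac12,\tfrac12,0),\qquad(\tfrac12,\tfrac14,\tfrac14),\qquad(\tfrac13,\tfrac13,\tfrac13).$$
These are the vertices of the triangle $\{w\in W_3:w_1\ge w_2\ge w_3\}$. Convexity of $H(Q^{(k)},\cdot)$ gives (4) on the whole triangle.

Now suppose that $E>6$, and define $u$ by $E^u=1+t$. Then $0<u<1/2$, because $1+t<2<\sqrt E$. If $w_3\le u$, then $w$ is a convex combination of $(\frac12,\frac12,0)$, $(\frac12,\frac12-u,u)$ and $(\frac12-u,\frac12,u)$, so (4) holds. If $w_3>u$, then (1) gives
$$R(w)\le R(\tfrac12,\tfrac12-u,u)=\frac{\sqrt E+\frac{E+1}{2\sqrt E}+\frac{2E}{E+1}}{E+2}=\lambda_{\mathrm Q}-\frac{(E-2\sqrt E)^2-1}{2\sqrt E\,(E+1)(E+2)}.$$
Since $E-2\sqrt E>1$ for $E\ge6$, this is less than $\lambda_{\mathrm Q}$. ∎

### D. Proof of the converse part of Proposition 4

Keep only hypotheses 1, 2 and 3. The collector receives classical reports, so its processing can be simulated with classical randomness. Conditioning on that randomness, we may assume that each mechanism is determined by the earlier reports.

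Put $c=-\log\lambda_{\mathrm C}$, and define
$$q_*=\frac{(E^s,E^{1-s})}{E^s+E^{1-s}},\qquad\theta_\pm=D(q_*\|q_\pm).$$
The distribution $q_*$ is a convex combination of $q_+$ and $q_-$. By (2), it also equals $q_+^sq_-^{1-s}/\lambda_{\mathrm C}$ coordinatewise. Hence
$$s\theta_++(1-s)\theta_-=c.\tag{8}$$
Moreover $\theta_+>\theta_-$, because $s<1/2$.

We construct a law $\mu$ on transcripts in two phases. Let $L_h(i)$ be the log-likelihood ratio of $\mu$ to hypothesis $h$ for the first $i$ reports, and set
$$M_h(i)=nc-L_h(i)-(n-i)\theta_-.$$
All three $M_h(0)$ are positive.

*Phase 1.* When the protocol selects $q$, draw $y$ with probability $\prod_hq_{hy}^{w_h^*}/H(q,w^*)$. The sum $\sum_hw_h^*L_h$ then increases by exactly $-\log H(q,w^*)$, which is at most $c$ by Lemma 3. By (8), throughout this phase,
$$\sum_hw_h^*M_h(i)\ge(n-i)\,s\,(\theta_+-\theta_-).\tag{9}$$
In one step, each $M_h$ changes by at most $C=\epsilon+c+\theta_-$.

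End the phase at the first $i\le n$ at which the second largest $M_h(i)$ is nonpositive. If there is no such $i$, then two hypotheses have $L_h(n)<nc$. Otherwise, let $h$ and $h'$ index the largest and second largest values at that time. Then $M_{h'}(i)\ge-C$. The two terms of (9) other than the $h$-th are nonpositive, and $0<w_h^*\le s$, so $M_h(i)\ge(n-i)(\theta_+-\theta_-)$. Equivalently,
$$L_h(i)\le nc-(n-i)\theta_+,\qquad L_{h'}(i)\le nc-(n-i)\theta_-+C.\tag{10}$$

*Phase 2.* For each subsequent mechanism $q$, take the channel of Lemma 1 that maps $q_+$ and $q_-$ to rows $h$ and $h'$ of $q$. Draw the report from the image of $q_*$. By data processing, the increments of $L_h$ and $L_{h'}$ have conditional means at most $\theta_+$ and $\theta_-$. They are bounded by $\epsilon$ in absolute value, since the report's law is a mixture of the two rows.

Apply Chebyshev's inequality to the two martingales of centered increments, and use (10). With probability at least $1/2$, both $L_h(n)$ and $L_{h'}(n)$ are at most $nc+C+2\epsilon\sqrt n$. By Lemma 2, the average error probability is at least $e^{-nc-C-2\epsilon\sqrt n}/(2v)$. ∎

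### E. Proof of Proposition 5

Keep only the inputs and hypotheses 1, 2 and 3. Let $\epsilon\le1$ and $\gamma=E-1$. Constants in $O(\cdot)$ are absolute.

*1) Two inequalities on a hexagon.* Let
$$\mathcal G=\{\xi\in\mathbb R^3:\ \xi_1+\xi_2+\xi_3=0,\ \ |\xi_h-\xi_{h'}|\le3\text{ for all }h,h'\}.$$
Put $d(\xi)=\xi_1-\xi_2$ and $F(\xi)=9\min\{1,\,2-|\xi_3|\}$. Write $m=|\xi_3|$. On $\mathcal G$ we have $|d|\le3$ and $|d|\le6-3m$. Thus the concave function $F$ satisfies $d^2\le F$. We claim that, on $\mathcal G$,
$$F-d^2\le12-2(\xi_1^2+\xi_2^2+\xi_3^2),\qquad F-d^2\le\tfrac{25}2-2\xi_2^2-\tfrac52\xi_3^2.\tag{11}$$

Since $2\sum_h\xi_h^2=d^2+3m^2$, the first inequality says that $F\le12-3m^2$. This is clear for $m\le1$. For $1\le m\le2$ it reads $(m-1)(m-2)\le0$.

For the second, use $2\xi_2^2\le(m+|d|)^2/2$. It suffices to prove
$$F+\tfrac72m^2-\tfrac12(m-|d|)^2\le\tfrac{25}2.$$
This is clear for $m\le1$. On $[1,3/2]$, the convex function $18-9m+\frac72m^2$ has endpoint values $25/2$ and $99/8$. On $[3/2,2]$ we have $m-|d|\ge4m-6\ge0$, so the left side is at most $15m-\frac92m^2\le25/2$. This proves (11).

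*2) Phase 1.* We again construct $\mu$ in two phases and write $L_h$ for its log-likelihood ratio to hypothesis $h$. A bounded number of sums of the kind in Lemma 4 will occur, and we call them *negligible*. For fixed $\epsilon$, they are all at most $n^{2/3}$ in absolute value with probability tending to one, uniformly over protocols.

Start with $\mu_\pi$ for the uniform distribution $\pi$ on $[3]$, and write $r^i=\mathbf1+\gamma\xi^i/3$. The vector $r^i$ lies in $\mathcal K$ and its entries have average one, so $\xi^i\in\mathcal G$. Put $b_h=\frac1n\sum_i(\xi_h^i)^2$. Stop when the median of $b_1,b_2,b_3$ is first at least $2$, or when the protocol ends. Expanding the logarithm gives, at this time,
$$L_h=-\sum_i\log r_h^i=\frac{n\gamma^2}{18}\big(b_h+O(\gamma)\big)+\text{negligible}.\tag{12}$$

Condition on the stopped prefix $\tau_0$, and relabel the hypotheses so that $b_1\le b_2\le b_3$. If $b_2<2$, the protocol has ended, and (12) already gives (14) below. Otherwise $2\le b_2\le2+4/n$, because a step changes only one $\xi^i$ and $\xi_h^2\le4$ on $\mathcal G$. Define
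$$V=\frac1n\sum_i\big(F(\xi^i)-d(\xi^i)^2\big).$$
Averaging (11) and using $b_2,b_3\ge2$ yields
$$V\le4-2b_1,\qquad V\le7/2.\tag{13}$$

*3) Phase 2.* Continue from $\tau_0$ to the end with $\mu_\pi$ for $\pi=(\frac14,\frac34,0)$. Denote the vectors of Lemma 4 for this phase by $\tilde r^i$. Since $\frac14\tilde r_1^i+\frac34\tilde r^i_2=1$, we can write
$$\tilde r^i_1=1+\frac34\cdot\frac{\gamma\Delta_i}3,\qquad\tilde r^i_2=1-\frac14\cdot\frac{\gamma\Delta_i}3,\qquad\Delta_i=O(1).$$
Let $U=\frac1n\sum_i\Delta_i^2$. Up to negligible terms, this phase adds
$$\frac{n\gamma^2}{18}\Big(\frac{9U}{16}+O(\gamma)\Big)\text{ to }L_1,\qquad\frac{n\gamma^2}{18}\Big(\frac U{16}+O(\gamma)\Big)\text{ to }L_2.$$

To bound $U$, normalize the final vector $z^i$ to have average one and write it as $\mathbf1+\gamma\hat\xi^i/3$. Privacy of the whole transcript gives $\hat\xi^i\in\mathcal G$. This vector is proportional to the coordinatewise product of $r^i$ and $\tilde r^i$. Hence
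$$\hat\xi^i-\xi^i=\frac3\gamma\,\Pi(\tilde r^i-\mathbf1)+O(\gamma),$$
where $\Pi$ is the orthogonal projection onto $\mathbf1^\perp$. In particular, $\Delta_i=d(\hat\xi^i-\xi^i)+O(\gamma)$. Using $d^2\le F$ and a supporting plane of $F$ at $\xi^i$, we get
$$d(\hat\xi^i-\xi^i)^2=d(\hat\xi^i)^2-d(\xi^i)^2-2d(\xi^i)\,d(\hat\xi^i-\xi^i)\le F(\xi^i)-d(\xi^i)^2+\langle g^i,\hat\xi^i-\xi^i\rangle,$$
where $g^i=O(1)$ depends only on $\tau_0$. Therefore $nU\le n(V+O(\gamma))+\text{negligible}$.

By (13),
$$b_1+\frac{9V}{16}\le2+\frac V{16}\le\frac{71}{32},\qquad b_2+\frac V{16}\le\frac{71}{32}+\frac4n.$$
So, with $\mu$-probability tending to one, two hypotheses satisfy
$$L_h\le n\Big(\frac{71}{576}\gamma^2+O(\gamma^3)\Big)+o(n).\tag{14}$$
Apply Lemma 2 and use $\gamma=\epsilon+O(\epsilon^2)$. ∎

### F. Proof of Proposition 6

The function $\phi(z)=\langle P,z\rangle\log\big(\langle P,z\rangle/\langle P',z\rangle\big)$ is convex and positively homogeneous on $\mathcal K$. Following [3], consider the linear program
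$$D^*=\max\Big\{\sum_z\theta_z\phi(z):\ \theta\ge0,\ \sum_z\theta_zz=\mathbf1\Big\},\qquad z\in\{1,E\}^3.$$
A feasible $\theta$ describes the mechanism with columns $\theta_zz$, and the objective is its relative entropy.

Let $\theta_x^+$ and $\theta_x^-$ be the weights of $\mathbf1+(E-1)e_x$ and $E\mathbf1-(E-1)e_x$. Feasibility forces $\theta_x^+-\theta_x^-$ to be independent of $x$. For each $x$, remove $\min\{\theta_x^+,\theta_x^-\}$ from both weights. What is removed is a multiple of binary randomized response on the indicator of $x$. Apart from constant columns, on which $\phi$ vanishes, what remains is a multiple of one of the last two listed mechanisms. Hence $D^*$ is the maximum over the five mechanisms, and Stein's lemma shows that it is achievable.

By linear programming duality, some $\nu$ with $\langle\nu,\mathbf1\rangle=D^*$ satisfies $\phi(z)\le\langle\nu,z\rangle$ on $\{1,E\}^3$. Convexity and homogeneity extend this inequality to $\mathcal K$. Given an FC protocol, apply Lemma 4 from the empty prefix with $\pi=P$. By (6),
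$$\log\frac{\Pr_P(\tau)}{\Pr_{P'}(\tau)}=\sum_i\phi(r^i)\le nD^*+\sum_i\langle\nu,r^i-\mathbf1\rangle.$$
The right side is at most $nD^*+n^{2/3}$ with $P$-probability $1-o(1)$, uniformly over protocols. A test with type I error at most $\delta$ therefore has type II error at least $(1-\delta-o(1))e^{-nD^*-n^{2/3}}$. ∎

## IX. Conclusion & Discussions

Interaction affects the two advantages of [8] differently. The asymmetric advantage disappears once the collector can first locate the preferred symbol. The symmetric advantage remains, and for point masses it holds at every privacy level. A sequential quantum protocol identifies one of $v$ symbols with the exponent of a binary test, whereas a sequential classical protocol pays a fixed price as soon as there is a third hypothesis.

Several quantities remain undetermined. For $\eta<1$ and fixed $\epsilon$, we have only the bounds of Lemma 5. For fully interactive classical protocols, we have placed the high-privacy coefficient between $1/9$ and $71/576$, and we do not claim that either bound is tight. We also do not know whether full interaction can close the symmetric gap at large $\epsilon$. Finally, Theorem 3(b) shows that two simple hypotheses suffice for a quantum advantage, but it does not say how large that advantage can be.
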